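# Proximal g-Computation by Determinantal Stratification

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal g-formula recovers a causal effect from two proxies of an unmeasured confounder. It is a matrix inversion when the variables are categorical, and involves an ill-posed integral equation when they are continuous. We ask whether the second case can be reduced to the first by grouping the proxies into strata. Quantile cutpoints fail, as does every deterministic rule that examines one proxy at a time. There are smooth laws, with complete proxies and linear bridge functions, under which the stratified values come arbitrarily close to every real number as the strata multiply. Stratification succeeds if the cutpoints are drawn with density proportional to the squared determinant of the table of the two proxies. For scalar proxies whose outcome and treatment bridge functions have a square-integrable derivative on the percentile scale, $k$ strata leave a root mean square bias of order at most $k^{-2}$, however ill-posed the equation. The construction extends to multivariate covariates and time-varying treatments. If the outcome is bounded and both sets of bridge functions have square-integrable mixed first derivatives, its sample version is root-$n$ consistent. If either set is also unique, an average of increasingly many draws is asymptotically normal and has a consistent variance estimator. This needs no parametric model, no source condition on the bridge functions and no sample splitting.

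## 1 Introduction

A classical way to adjust for a continuous confounder is to cut it into strata, compare the treatment groups within each, and standardize. The method needs no model and can be set up before any outcome is seen. Its error is also well understood. Cochran$^{1}$ found that five strata typically remove about 90% of the bias, and for smooth regressions the bias left by $k$ strata is of order $k^{-2}$.

Tchetgen Tchetgen et al.$^{2}$, building on Miao et al.$^{3}$, developed proximal causal learning for studies in which the confounder $U$ is seen only through a treatment-inducing proxy $Z$ and an outcome-inducing proxy $W$. With categorical variables their proximal g-formula is obtained by inverting a contingency table, provided each proxy has at least as many levels as $U$.$^{3,4}$ With continuous variables one must solve an integral equation of the first kind, and a longitudinal study has one such equation per visit. Because these equations are ill-posed, their g-computation algorithm uses parametric models for the solutions. Grouping the proxies is the obvious model-free alternative. However, it destroys the assumption on which the method rests, since a proxy with finitely many levels cannot be complete for a continuous confounder.

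This paper shows that stratification is nevertheless valid for smooth bridge functions, provided the cutpoints are chosen from the joint law of the proxies. It also shows that the resulting estimator supports root-$n$ inference without any restriction on ill-posedness.

The idea is visible with two strata. Dichotomize $Z$ at $s$ and $W$ at $t$. The binary proximal g-formula for $E(Y_a)$ is

$$E(Y\mid A=a)+\frac{b(s)\,c(t)}{F(s,t)},$$

where $b(s)$ measures the association of $Z$ with the outcome, $c(t)$ measures the imbalance of $W$, and $F(s,t)$ is the determinant of the $2\times2$ table of the proxies given $A=a$. The bias of this formula turns out to be a ratio. Its denominator is $F(s,t)$, and its numerator is a weighted integral of determinants of $3\times3$ tables. The same holds with $k$ and $k+1$ in place of 2 and 3. Quantile cutpoints do nothing to keep the denominator away from zero. Drawing the cutpoints with density proportional to its square cancels it from the mean square bias. What remains is a ratio of integrated squared determinants of two consecutive sizes, which is small because the entries of a table add up to one. The inverse of the integral operator never has to be bounded.

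Discretized proxies have been used to test causal null hypotheses,$^{5}$ and coarsening bias has been studied for other causal functionals.$^{6}$ Cui et al.$^{7}$ and Ying et al.$^{8}$ derived influence functions for point and longitudinal proximal parameters, with estimators based on parametric bridge functions. For a point exposure, Kallus et al.$^{9}$ obtained finite-sample error bounds that require only that both bridge functions lie in given classes. To our knowledge, existing normal limits with nonparametric bridge functions require more. They assume convergence rates that restrict a measure of ill-posedness, or a source condition, which places a bridge function in the range of a power of the unknown operator.$^{9-13}$ The normal limit below needs neither and holds for any fixed number of visits. It does require smooth bridge functions and one uniqueness condition, so the sets of assumptions are not nested.

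The tools come from numerical analysis. Projection methods are known to be capable of diverging on ill-posed equations.$^{14}$ Selection by squared determinants is called volume sampling,$^{15}$ and Zamarashkin and Osinsky$^{16}$ applied it to rows and columns jointly to bound the Frobenius error of a matrix approximation. Its connection with ridge regression is also known.$^{17}$ What we need are bounds for a single bilinear functional that lose no factor depending on the size of the table. These are Lemmas 1 and 2 of the Appendix.

Section 2 sets out notation. Sections 3 and 4 treat point exposure and longitudinal studies, Section 5 treats estimation, and Section 6 gives an example in closed form. Proofs are in the Appendix.

## 2 Notation and definitions

We observe independent copies of $(X,Z,W,A,Y)$, where $X$ contains measured common causes, the treatment $A$ is discrete and the outcome $Y$ is bounded. Fix a level $a$ and write $D=1(A=a)$, $p_a=\Pr(A=a)$ and $\beta=E(Y_a)$.

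The *proximal assumptions* are consistency, positivity $\Pr(A=a\mid U,X)>0$, the independence

$$(Z,A)\perp\!\!\!\perp (W,Y_a)\mid U,X, \tag{1}$$

and completeness: for integrable $v$,

$$E\{v(U,X)\mid Z,X,A=a\}=0\quad\text{implies}\quad v(U,X)=0 \text{ almost surely}. \tag{2}$$

An *outcome bridge function* $h$ and a *treatment bridge function* $q$ are solutions of

$$E[D\{Y-h(W,X)\}\mid Z,X]=0,\qquad E\{Dq(Z,X)\mid W,X\}=1. \tag{3}$$

Under the proximal assumptions, every integrable outcome bridge function satisfies $\beta=E\{h(W,X)\}$.$^{2,3}$

Until Section 4 we omit $X$, as is appropriate within a level of a categorical $X$. We take $Z$ and $W$ to be scalar and continuously distributed given $A=a$. We put them on the *percentile scale*, so that each is uniform on $[0,1]$ given $A=a$.

Cutpoints $0<s_1<\dots<s_{k-1}<1$ and $0<t_1<\dots<t_{k-1}<1$ divide the ranges of $Z$ and $W$ into intervals $I_1,\dots,I_k$ and $J_1,\dots,J_k$. Put

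$$N_{ij}=\Pr(Z\in I_i,W\in J_j\mid A=a),\quad y_i=E\{Y1(Z\in I_i)\mid A=a\},\quad \pi_j=\Pr(W\in J_j).$$

When the table $N=N_{s,t}$ is invertible, the *stratified proximal g-formula* is

$$\beta_{s,t}=\pi^{\top}N^{-1}y. \tag{4}$$

This is the categorical formula applied to the grouped data.

A second form of (4) will be useful. For scalar $s$ and $t$ define

$$F(s,t)=\operatorname{cov}\{1(Z>s),1(W>t)\mid A=a\},$$

$$b(s)=\operatorname{cov}\{1(Z>s),Y\mid A=a\},\qquad c(t)=\Pr(W>t)-\Pr(W>t\mid A=a).$$

For vectors of cutpoints, $F[s,t]$ denotes the matrix with entries $F(s_i,t_j)$, and $b[s]$ and $c[t]$ denote the corresponding vectors. Replace the interval indicators by a constant and the threshold indicators, and then eliminate the constant. This gives

$$|\det N_{s,t}|=|\det F[s,t]|,\qquad \beta_{s,t}=E(Y\mid A=a)+c[t]^{\top}F[s,t]^{-1}b[s]. \tag{5}$$

Finally, let $1\ge\rho_1\ge\rho_2\ge\cdots$ be the nonlinear canonical correlations of $Z$ and $W$ given $A=a$. They are the singular values, in the min-max sense, of the map $v\mapsto E\{v(W)\mid Z,A=a\}$ on square-integrable functions of mean zero. The faster they decrease, the more ill-posed is (3).

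## 3 Proximal stratification in point exposure studies

The ordinary g-formula can be approximated with any sufficiently fine strata. The first result shows that the proximal g-formula cannot.

**Result 1.** *There is a family of laws, indexed by an open subset of a Fréchet space of smooth functions, with the following properties.*

*(a) Every member satisfies consistency, positivity and (1), and gives $(Z,W)$ a positive, infinitely differentiable density given $A=a$. All members share the same linear bridge functions $h$ and $q$, the same $\beta$, and the same laws of $(Z,A,Y)$ and of $(W,A,Y)$.*

*(b) Fix any sequence of cutpoints whose number of strata tends to infinity. For all members outside a set of first Baire category, (2) holds, each proxy is complete for the other given $A=a$, every table in the sequence is invertible, and every real number is a limit point of the values $\beta_{s,t}$.*

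By (a), a deterministic rule that examines one proxy at a time chooses the same cutpoints throughout the family. Result 1 therefore applies to equal widths, to pooled or arm-specific quantiles, and to cutpoints chosen to predict treatment or outcome from a single proxy. The failure occurs in the population, so more data cannot repair it.

Now let $k$ be such that some $k\times k$ table is invertible. Define *determinantal stratification* by drawing the ordered cutpoints with Lebesgue density proportional to

$$(\det N_{s,t})^2. \tag{6}$$

This rule does not use the outcome. We write $E_*$ for expectation over the cutpoints.

**Result 2.** *Suppose that the proximal assumptions hold, and that (3) has absolutely continuous solutions $h$ and $q$ with derivatives in $L^2[0,1]$. Under determinantal stratification with $k$ strata,*

$$\{E_*(\beta_{s,t}-\beta)^2\}^{1/2}\le \frac{2p_a}{k^2}\,(\rho_1\rho_2\cdots\rho_k)^{1/k}\,\|h'\|_2\,\|q'\|_2. \tag{7}$$

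*If there is a largest $k$ for which some table is invertible, then at that $k$ the left side is zero.*

**Remark 1.** Since $\rho_i\le1$, the bias is of order at most $k^{-2}$ for every joint law of the proxies that admits such bridge functions. For comparison, let $Z=W=U$, so that the confounder is observed. With equal strata, (4) is then ordinary standardization, and for linear $h$ and $q$ its absolute bias is $p_a|h'q'|/(12k^2)$. Thus the classical order is retained when the confounder is replaced by proxies.

**Remark 2.** If $U$ has at most $k$ levels, then $\rho_k=0$ and (7) says that the formula is exact. The bound is therefore a quantitative form of the requirement that the proxies have as many levels as $U$. For given norms of the bridge functions, it improves as the equation becomes more ill-posed. For a normal copula with correlation $r$, for instance, $\rho_i=|r|^i$ and the middle factor is $|r|^{(k+1)/2}$. Weak proxies still have a cost, which appears in $\|h'\|_2$ and $\|q'\|_2$.

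There is also a deterministic rule, which allows the bridge functions to jump. Fix an integer $K\ge1$ and start from the $1\times1$ table. Add one cutpoint to each proxy whenever this can be done so that the absolute determinant stays above $1/K$ times its current value. Stop when it cannot. This is adaptive cross approximation$^{18}$ applied to a distribution function.

**Result 3.** *The rule stops with at most $K$ strata. If the proximal assumptions hold and (3) has solutions with finite total variations $V(h)$ and $V(q)$, the final table satisfies*

$$|\beta_{s,t}-\beta|\le p_aV(h)V(q)/K.$$

## 4 Proximal stratification in complex longitudinal studies

Consider visits $j=0,\dots,J-1$. Covariates $X(j),Z(j),W(j)$ of any dimension are recorded before treatment $A(j)$, and overbars denote histories. Fix a regime $\bar a$ and let $\beta=E(Y_{\bar a})$. Put

$$D_j=1\{\bar A(j)=\bar a(j)\},\qquad \mathbf Z_j=(\bar Z(j),\bar X(j)),\qquad \mathbf W_j=(\bar W(j),\bar X(j)),$$

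with $D_{-1}=1$. The case $J=1$ covers a point exposure with continuous $X$.

The proximal assumptions now consist of consistency and the following conditions for each $j$:

- $\Pr\{A(j)=a(j)\mid \bar U(j),\bar X(j),D_{j-1}=1\}>0$.
- $(\bar Z(j),A(j))\perp\!\!\!\perp(\bar W(j),Y_{\bar a})\mid \bar U(j),\bar X(j),D_{j-1}=1$.
- $E\{v(\bar U(j),\bar X(j))\mid \mathbf Z_j,D_j=1\}=0$ implies $v=0$ almost surely given $D_j=1$.

Outcome bridge functions $h_j(\mathbf W_j)$ and treatment bridge functions $q_j(\mathbf Z_j)$ solve

$$E\{D_j(h_{j+1}-h_j)\mid\mathbf Z_j\}=0,\qquad h_J=Y, \tag{8}$$

$$E(D_jq_j-D_{j-1}q_{j-1}\mid \mathbf W_j)=0,\qquad q_{-1}=1, \tag{9}$$

for $j=0,\dots,J-1$. Under the proximal assumptions, every bounded solution of (8) satisfies $\beta=E(h_0)$.$^{2,8}$

Code every covariate in $[0,1]$. For a vector $w$, a *threshold* $t$ defines the dichotomy $1(w>t)$, where the inequality is required in every coordinate. The reference distribution of a threshold has independent coordinates. Each equals $-\infty$ with probability $1/2$ and is otherwise uniform on $[0,1]$. Let $\mu_j$ and $\nu_j$ be these distributions for $\mathbf Z_j$ and $\mathbf W_j$.

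Call the bridge functions *regular* if

$$h_j(w)=\int 1(w>t)g_j(t)\,d\nu_j(t),\qquad q_j(z)=\int 1(z>s)f_j(s)\,d\mu_j(s) \tag{10}$$

for square-integrable $g_j$ and $f_j$. Set $\|h\|^2=\sum_j\|g_j\|_2^2$ and $\|q\|^2=\sum_j\|f_j\|_2^2$. The functions of the form (10) are those whose mixed derivatives, of order at most one in each coordinate, are square-integrable. They are bounded, and the class does not depend on the law of the data.

We treat all visits as one linear system. Let $S$ be the set of pairs $(j,s)$, with measure $\mu=\sum_j\mu_j$, and let $T$ be the set of pairs $(l,t)$, with measure $\nu=\sum_l\nu_l$. For one subject define

$$G\{(j,s),(l,t)\}=D_j\,1(\mathbf Z_j>s)\,1(\mathbf W_l>t)\,\{1(l=j)-1(l=j+1)\},$$

$$B(j,s)=1(j=J-1)\,D_j\,Y\,1(\mathbf Z_j>s),\qquad C(l,t)=1(l=0)\,1(\mathbf W_l>t).$$

In this section and the next, $F=E(G)$, $b=E(B)$ and $c=E(C)$. We regard $F$ also as an integral operator from $L^2(\nu)$ to $L^2(\mu)$, with adjoint $F^*$.

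For $s\in S^m$ and $t\in T^m$, the stratified formula is

$$\beta_{s,t}=c[t]^{\top}F[s,t]^{-1}b[s], \tag{11}$$

with value zero when $m=0$. In words, each $h_j$ is replaced by a linear combination of the selected dichotomies of $\mathbf W_j$. The selected dichotomies of $\mathbf Z_j$ serve as instruments in (8), and the resulting $h_0$ is averaged. When the two selections have equal sizes at every visit, this is recursive two-stage least squares with dummy variables.

For $\lambda>0$, *determinantal stratification at level $\lambda$* draws $m\ge0$ and $(s,t)$ with density, relative to $\mu^m\times\nu^m$, proportional to

$$\frac{\lambda^{2m}}{(m!)^2}\,(\det F[s,t])^2. \tag{12}$$

The empty determinant is one. Define also

$$\omega(\lambda)^2=\min_{f\in L^2(\mu)}\{\|c-F^*f\|^2+\lambda^{-2}\|f\|^2\}.$$

This measures how nearly (9) can be solved by functions of moderate norm. Neither (12) nor $\omega$ involves the outcome.

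**Result 4.** *Expression (12) defines a probability distribution, and $E_*(m)\le J\lambda$. Suppose that the proximal assumptions hold and (8) has a regular solution. Then*

$$\{E_*(\beta_{s,t}-\beta)^2\}^{1/2}\le\|h\|\,\omega(\lambda)\longrightarrow0\quad\text{as }\lambda\to\infty.$$

*If (9) also has a regular solution, the bound is at most $\|h\|\,\|q\|/\lambda$.*

**Remark 3.** A backward recursion passes the error made at one visit through the inverse operator of the preceding visit. Selecting the thresholds of all visits jointly avoids this. The visits enter the last bound only through the sums that define $\|h\|$ and $\|q\|$, although these norms may themselves grow quickly with $J$.

## 5 Stratified proximal g-computation

Let $E_n$ denote the average over $n$ independent subjects. The estimator applies Section 4 to the empirical distribution, with $\lambda=\sqrt n$.

*Stratified proximal g-computation algorithm:*

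**Step 1.** Compute $\hat F=E_n(G)$, $\hat b=E_n(B)$ and $\hat c=E_n(C)$.

**Step 2.** Draw thresholds from (12), using $\hat F$ and $\lambda=\sqrt n$.

**Step 3.** Evaluate (11) with $\hat F$, $\hat b$ and $\hat c$.

**Step 4.** Carry out Steps 2 and 3 independently $R\ge1$ times, and let $\hat\beta$ be the average.

Step 2 is a finite problem, because $\hat F$ is a step function. By the Cauchy–Binet formula, the rows form a determinantal point process, and so do the columns given the rows. Both can be sampled exactly.$^{19}$

For standard errors we use

$$\hat g=\arg\min_g\{\|g\|^2+n\|\hat b-\hat Fg\|^2\},\qquad \hat f=\arg\min_f\{\|f\|^2+n\|\hat c-\hat F^*f\|^2\}. \tag{13}$$

Let $\hat h_j$ and $\hat q_j$ be the corresponding functions (10), with $\hat h_J=Y$. Let $\hat\tau^2$ be the sample variance of $\hat h_0+\sum_jD_j\hat q_j(\hat h_{j+1}-\hat h_j)$.

Call the outcome bridge functions *unique* if all regular solutions of (8) have the same $D_{j-1}h_j$ almost surely, for each $j$. Call the treatment bridge functions *unique* if all regular solutions of (9) have the same $D_jq_j$. For $J=1$, the latter follows if $E\{v(Z,X)\mid W,X,A=a\}=0$ implies $v=0$. This is the second completeness condition of Tchetgen Tchetgen et al.$^{2}$

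**Result 5.** *Suppose that the proximal assumptions hold, $Y$ is bounded, and (8) has a regular solution.*

*(a) For any choice of $R$, $\hat\beta\to\beta$ in probability.*

*(b) Suppose also that (9) has a regular solution. Then for all $n$ and $R$,*

$$E|\hat\beta-\beta|\le\frac{\operatorname{sd}(h_0)+(\|h\|^2+v_h)^{1/2}(\|q\|^2+v_q)^{1/2}}{\sqrt n},$$

*where $v_h=\sum_jE\{D_j(h_{j+1}-h_j)^2\}$ and $v_q=\sum_jE\{(D_jq_j-D_{j-1}q_{j-1})^2\}$.*

*(c) Suppose in addition that either the outcome or the treatment bridge functions are unique, and that $R\to\infty$ with $n$. Then*

$$\sqrt n(\hat\beta-\beta)=\sqrt n\,E_n(\varphi)+o_p(1),\qquad \varphi=h_0-\beta+\sum_{j=0}^{J-1}D_jq_j(h_{j+1}-h_j),$$

*where $h$ and $q$ are the regular solutions of smallest norm. Moreover $E(\varphi)=0$ and $\hat\tau^2\to E(\varphi^2)$ in probability.*

Under the conditions of (c), if $E(\varphi^2)>0$, then $\hat\beta\pm1.96\,\hat\tau/\sqrt n$ is an asymptotic 95% confidence interval. The same choice $\lambda=\sqrt n$ serves whether the singular values of the operators decrease polynomially, exponentially or faster.

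**Remark 4.** For $J=1$, $\varphi$ is the influence function that Cui et al.$^{7}$ showed to be efficient under their regularity conditions. Ying et al.$^{8}$ give its longitudinal counterpart. Steps 1–4 attain it without a separate bias correction.

**Remark 5.** Lemma 2 shows that, for fixed data, $\hat\beta$ tends to $E_n(\hat h_0)$ as $R\to\infty$. The proof of Result 5 covers this limit as well, and it can be computed directly from (13). For $J=1$, $\hat h_0$ is a kernel moment-restriction estimator of the type studied by Mastouri et al.,$^{20}$ with penalty $1/n$. Hirshberg et al.$^{21}$ showed that a penalty of this order gives efficient estimation when there is no unmeasured confounding.

## 6 An example in closed form

Result 1 uses a category argument, but quantiles can also fail badly in a familiar model. Here we use the original scales of the variables.

Let $a=1$ and $\Pr(A=1)=1/2$. Let the frailty $U$ be exponential with rate 1 among the treated and rate 100 among the untreated, so that treatment is logistic in $U$. Given $(U,A)$, let $W$, $Z$ and $Y_1$ be independent. The proxies are exponential with rates $U$ and $U+1$ respectively, and $Y_1$ is binary with mean $e^{-U}$.

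Completeness follows from uniqueness of Laplace transforms. The bridge functions are $h=1(W>1)$ and $q=1+100e^{99}1(Z>99)$, and $\beta=1/4+50/101\approx0.745$. We have

$$H(s,t):=\Pr(Z>s,W>t\mid A=1)=\frac{e^{-s}}{1+s+t},\qquad \Pr(W>t)=\tfrac12H(0,t)+50e^{99}H(99,t).$$

Include $s_0=t_0=0$ among the cutpoints. Then $\beta-\beta_{s,t}$ equals $50e^{99}$ times the Schur complement obtained by bordering $H[s,t]$ with a row at 99 and a column at 1. Cauchy's determinant formula gives

$$\beta-\beta_{s,t}=\frac{50}{101}\prod_{i=0}^{k-1}\frac{(99-s_i)(1-t_i)}{(100+t_i)(2+s_i)}.$$

The unadjusted risk is 0.5. Cutting at the pooled medians, $s_1\approx0.506$ and $t_1=10$, gives a "risk" of about 1.5. The pooled quintiles are approximately $(0.153,0.365,0.685,1.272)$ for $Z$ and $(0.649,3.31,30.2,154)$ for $W$, and they give about 6.

By contrast, every added pair with $s_i=t_i$ multiplies the bias by a factor of absolute value less than one. What matters is how the cutpoints of one proxy are placed relative to those of the other. The rule of Result 3 converges in this example, although the large variation of $q$ makes that guarantee only asymptotic.

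## 7 Discussion

The categorical proximal g-formula does extend to continuous confounders by stratification, but the strata must reflect the association between the two proxies. With determinantal cutpoints and smooth bridge functions, the error bounds depend on the size of those functions and do not deteriorate with the ill-posedness of the equations that define them.

Several limitations remain. The proximal assumptions are still required. The method needs finely recorded proxies, and cannot help when only a few categories were measured. The smoothness conditions exclude unbounded bridge functions, and the norms in Section 4 can grow exponentially with dimension. The bound in Result 5(b) holds for every sample size, but the normal limit is for a fixed law, and none is claimed when neither set of bridge functions is unique. We have not studied the finite-sample coverage of the confidence interval.

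## Appendix

### Two lemmas on determinants

Let $(S,\mu)$ and $(T,\nu)$ be unit intervals with Lebesgue measure, or the spaces of Section 4. Take any $F\in L^2(\mu\times\nu)$, $b\in L^2(\mu)$ and $c\in L^2(\nu)$. Let $\sigma_i$ be the singular values of $F$. Let $e_m$ be the $m$th elementary symmetric function of the $\sigma_i^2$, with $e_0=1$.

For $s\in S^m$, $t\in T^m$ and real $x$, put

$$\Delta=\det F[s,t],\qquad \Delta_x=\det\begin{pmatrix}F[s,t]&b[s]\\ c[t]^{\top}&x\end{pmatrix}.$$

Where $\Delta\neq0$,

$$\Delta_x=\Delta\,(x-\theta),\qquad \theta=c[t]^{\top}F[s,t]^{-1}b[s]. \tag{14}$$

Write $\int_m$ for $(m!)^{-2}$ times the integral over $S^m\times T^m$. For $\lambda>0$ define

$$P=(I+\lambda^2F^*F)^{-1},\qquad \tilde P=(I+\lambda^2FF^*)^{-1},\qquad g_\lambda=\lambda^2PF^*b.$$

**Lemma 1.**

*(a) $\int_m\Delta^2=e_m$.*

*(b) If $b=Fg$, $c=F^*f$ and $x=\langle f,Fg\rangle$, then $\int_m\Delta_x^2\le e_{m+1}\|f\|^2\|g\|^2$.*

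*(c) For all $b$, $c$ and $x$,*

$$\sum_{m\ge0}\lambda^{2m}\int_m\Delta_x^2\le\Big\{\prod_i(1+\lambda^2\sigma_i^2)\Big\}\Big\{(x-\langle c,g_\lambda\rangle)^2+\lambda^2\langle b,\tilde Pb\rangle\langle c,Pc\rangle\Big\}.$$

*Proof.* First let $S$ and $T$ be finite sets with counting measure. Then $\int_m$ is a sum over sets $\mathcal I$ of $m$ rows and $\mathcal J$ of $m$ columns.

The minors $\Delta$ are the entries of the exterior power $\wedge^mF$. Its singular values are the products of $m$ of the $\sigma_i$, which proves (a).

Let $L_g$ be the map $u\mapsto u\wedge g$ from the $m$th to the $(m+1)$th exterior power. Its operator norm is at most $\|g\|$, as one sees in an orthonormal basis whose first vector is parallel to $g$. In (b), the numbers $\Delta_x$ are the entries of $L_f^*(\wedge^{m+1}F)L_g$. The Frobenius norm of this matrix is at most $\|f\|\|g\|e_{m+1}^{1/2}$, which proves (b).

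For (c), replace $(F,b)$ by $(\lambda F,\lambda b)$ to reduce to $\lambda=1$. The sum of all squared minors of a matrix $M$ is $\det(I+M^{\top}M)$. The left side of (c) is therefore the coefficient of $u^2v^2$ in this determinant for

$$M=\begin{pmatrix}F&vb\\ uc^{\top}&uvx\end{pmatrix}.$$

It follows that both sides of (c) are invariant under orthogonal changes of basis in $\mathbb R^S$ and $\mathbb R^T$. After padding with zeros, we may take $F$ square and diagonal. By continuity we may take all $\sigma_i>0$.

Write $\sigma_{\mathcal K}=\prod_{i\in\mathcal K}\sigma_i$. There are three cases.

- If $\mathcal I=\mathcal J$, then $\Delta_x=\sigma_{\mathcal I}(x-\sum_{i\in\mathcal I}b_ic_i/\sigma_i)$.
- If $\mathcal I=\mathcal K\cup\{i\}$ and $\mathcal J=\mathcal K\cup\{j\}$, with distinct $i,j\notin\mathcal K$, then $\Delta_x=\pm\sigma_{\mathcal K}b_ic_j$.
- Otherwise $\Delta_x=0$.

Divide the sum of squares by $\prod_i(1+\sigma_i^2)$. The terms of the first kind form an expectation in which each $i$ belongs to $\mathcal I$ independently with probability $\sigma_i^2/(1+\sigma_i^2)$. They contribute

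$$\Big(x-\sum_i\frac{\sigma_ib_ic_i}{1+\sigma_i^2}\Big)^2+\sum_i\frac{b_i^2c_i^2}{(1+\sigma_i^2)^2}.$$

The terms of the second kind contribute $\sum_{i\ne j}b_i^2c_j^2/\{(1+\sigma_i^2)(1+\sigma_j^2)\}$. Adding these gives (c) with equality.

Step functions reduce to the finite case on multiplying each row and column by the square root of the measure of its cell. In general, approximate $F,b,c$, or $F,f,g$ in part (b), by step functions in $L^2$. Each term in the expansion of $\Delta$ or $\Delta_x$ is a product of functions of disjoint sets of variables. Hence $\int_m\Delta^2$ and $\int_m\Delta_x^2$ converge for each $m$. The singular values converge in $\ell^2$, and $P$ and $\tilde P$ converge in operator norm, so the right sides converge too. This proves (a) and (b), and Fatou's lemma for the sum over $m$ proves (c). ∎

**Lemma 2.** *Under (12), $E_*(\theta)=\langle c,g_\lambda\rangle$. For every $g\in L^2(\nu)$,*

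$$E_*(\theta-\langle c,g\rangle)^2\le\big(\|g\|^2+\lambda^2\|b-Fg\|^2\big)\,\langle c,Pc\rangle, \tag{15}$$

*and*

$$\langle c,Pc\rangle=\min_f\{\|c-F^*f\|^2+\lambda^{-2}\|f\|^2\}. \tag{16}$$

*Proof.* By Lemma 1(a), the normalizing constant of (12) is $\prod_i(1+\lambda^2\sigma_i^2)$, which is finite. By (14) and Lemma 1(c), for every real $x$,

$$E_*(x-\theta)^2\le(x-\langle c,g_\lambda\rangle)^2+\lambda^2\langle b,\tilde Pb\rangle\langle c,Pc\rangle.$$

Cancel $x^2$ and let $x\to\pm\infty$. The coefficients of $x$ must agree, which gives the mean.

Now take $x=\langle c,g\rangle$. By the Cauchy–Schwarz inequality,

$$\langle c,g-g_\lambda\rangle^2\le\langle c,Pc\rangle\langle g-g_\lambda,P^{-1}(g-g_\lambda)\rangle.$$

Completing the square gives

$$\|g\|^2+\lambda^2\|b-Fg\|^2=\langle g-g_\lambda,P^{-1}(g-g_\lambda)\rangle+\lambda^2\langle b,\tilde Pb\rangle.$$

Together these prove (15). The last identity, applied to $(F^*,c)$ in place of $(F,b)$, gives (16). ∎

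### Proof of Result 1

Take $a=1$ and $\ell(x)=2x-1$. Let $\mathcal E$ be the Fréchet space of $C^\infty$ functions $\zeta$ on $[0,1]^2$ that are orthogonal to $1$ and $\ell$ in each argument, for every value of the other. Polynomials are dense in $\mathcal E$: approximate by a polynomial, and then project out $1$ and $\ell$ in each argument. The index set is $\{\zeta\in\mathcal E:\sup|\zeta|<1/2\}$.

Let $\Pr(A=1)=1/2$. Give $(Z,W)$ the density

$$1+\tfrac12\ell(z)\ell(w)+\zeta(z,w)\ \text{ when }A=1,\qquad 1+\tfrac12\ell(w)\ \text{ when }A=0.$$

Let $U=W$. Given $(U,Z,A)$, let $Y_0=Y_1$ be binary with mean $1/2+\ell(U)/4$. Then (1) holds and $\Pr(A=1\mid U)=1/\{2+\ell(U)/2\}$.

Given $A=1$, we have $E\{\ell(W)\mid Z\}=\ell(Z)/6$ and $E\{\ell(Z)\mid W\}=\ell(W)/6$. Hence $h=1/2+\ell/4$ and $q=2+3\ell$ solve (3), and the laws of $(Z,A,Y)$ and $(W,A,Y)$ do not depend on $\zeta$. This proves (a).

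In (5) we have $E(Y\mid A=1)=1/2$ and

$$b(s)=\frac{s(1-s)}{24},\qquad c(t)=\frac{t(1-t)}4,\qquad F(s,t)=\frac{s(1-s)t(1-t)}2+\int_s^1\!\!\int_t^1\zeta(z,w)\,dw\,dz.$$

For fixed cutpoints, the functions $1,\ell,1(\cdot>s_1),\dots,1(\cdot>s_{k-1})$ are linearly independent and so have a smooth dual system. The same holds for $t$. Taking products of dual functions shows that any sufficiently small change in $F[s,t]$ can be produced by a small change in $\zeta$.

By Baire's theorem, it is enough to show that each of the following countably many open sets is dense.

*(i) The set where a given table of the sequence is invertible.* This follows from the preceding paragraph.

*(ii) The set where some table beyond a given position is invertible and has $\beta_{s,t}$ in a given open interval with rational endpoints.*

Start from a polynomial $\zeta$. Then $F$ has finite rank, so far enough along the sequence the null space of $F[s,t]$ has dimension at least two. Choose $x_1\ne0$ in this null space with $c[t]^{\top}x_1=0$. Choose $x_0$ such that $1/2+c[t]^{\top}x_0$ lies in the interval, and put $x=x_0+\kappa x_1$. Add to $F[s,t]$ the matrix

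$$(b[s]-F[s,t]x_0)\,x^{\top}/\|x\|^2,$$

which tends to zero as $\kappa\to\infty$. The resulting matrix maps $x$ to $b[s]$.

Both vectors are nonzero, so the determinant is a nonzero polynomial on the affine space of matrices mapping $x$ to $b[s]$. A further arbitrarily small change within this space makes the matrix invertible. Then $\beta_{s,t}=1/2+c[t]^{\top}x_0$, as required.

*(iii) The set where a given polynomial lies within a given positive rational distance, in the supremum norm, of both $\mathcal T(C[0,1])$ and $\mathcal T^*(C[0,1])$.* Here $\mathcal T$ is the integral operator whose kernel is the density given $A=1$.

Start from a polynomial $\zeta$, and let $d\ge2$ exceed the degrees of both polynomials. Add $\varepsilon\sum_{i=2}^d\psi_i(z)\psi_i(w)$ to $\zeta$, where the $\psi_i$ are the orthonormal Legendre polynomials on $[0,1]$. For all small $\varepsilon\neq0$, both $\mathcal T$ and $\mathcal T^*$ map the polynomials of degree at most $d$ onto themselves. This proves density.

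On the intersection of the sets (iii), both ranges are uniformly dense in $C[0,1]$. By Fubini's theorem, an integrable function annihilated by $\mathcal T$ or $\mathcal T^*$ is then orthogonal to every continuous function, and so vanishes. Thus each proxy is complete for the other, and (2) holds because $U=W$. The sets (i) and (ii) give the remaining claims. ∎

### Proof of Result 2

Put $g=h'$ and $f=p_aq'$. We have $h(w)=h(0)+\int1(w>t)g(t)\,dt$, and similarly for $q$. Equations (3) therefore give

$$b=Fg,\qquad c=F^*f,\qquad \beta-E(Y\mid A=a)=\langle c,g\rangle=\langle f,Fg\rangle. \tag{17}$$

The kernel $F$ is continuous. By Lemma 1(a), some $k\times k$ table is invertible exactly when $e_{k-1}>0$. By (5), (14) and Lemma 1(a,b) with $m=k-1$,

$$E_*(\beta_{s,t}-\beta)^2\le\frac{e_k}{e_{k-1}}\|f\|^2\|g\|^2.$$

If no $(k+1)\times(k+1)$ table is invertible, then $e_k=0$. This proves the last claim.

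By Newton's inequalities the ratios $e_i/e_{i-1}$ are nonincreasing. The first $k$ of them have product $e_k$, so $e_k/e_{k-1}\le e_k^{1/k}$.

To bound $e_k$, take a $(k+1)\times(k+1)$ table with row sums $u_i$ and column sums $v_j$. These sums are the lengths of the intervals. The matrix $N_{ij}/\sqrt{u_iv_j}$ represents, in orthonormal bases, the conditional expectation operator compressed to step functions. It has singular value 1 on the constants, and its other singular values are at most $\rho_1,\dots,\rho_k$. Hence

$$(\det N)^2\le(\rho_1\cdots\rho_k)^2\prod_{i=1}^{k+1}u_i\prod_{j=1}^{k+1}v_j.$$

The integral of $\prod_iu_i$ over ordered cutpoints is the Dirichlet integral $1/(2k+1)!$. By Lemma 1(a),

$$e_k\le\{\rho_1\cdots\rho_k/(2k+1)!\}^2.$$

Finally, $(2k+1)!\ge(2k/\mathrm e)^{2k}$, so $\{(2k+1)!\}^{-1/k}\le \mathrm e^2/(4k^2)<2/k^2$. This proves (7). ∎

### Proof of Result 3

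If the rule reaches $k\ge2$ strata, its table has $|\det N|>K^{-(k-1)}$. By Hadamard's inequality, $|\det N|$ is at most the product of the row sums, which is at most $k^{-k}$. Hence $k^k<K^{k-1}$, and so $k<K$.

For the final table and scalars $u,v\in[0,1]$, let

$$r(u,v)=F(u,v)-F[u,t]\,F[s,t]^{-1}F[s,v].$$

This vanishes if $u$ or $v$ is an endpoint or an existing cutpoint of its proxy. Otherwise, $|r(u,v)|$ is the factor by which the absolute determinant changes when $u$ and $v$ are added. Since the rule has stopped, $|r|\le1/K$ everywhere.

The identities (17) hold with the signed measures $dh$ and $p_a\,dq$ in place of $g$ and $f$. With (5), they give

$$\beta-\beta_{s,t}=p_a\iint r(u,v)\,dq(u)\,dh(v),$$

and the bound follows. ∎

### Proof of Result 4

The normalizing constant is finite, as in Lemma 2. By Lemma 1(a), $m$ is distributed as a sum of independent Bernoulli variables with means $\lambda^2\sigma_i^2/(1+\lambda^2\sigma_i^2)\le\lambda\sigma_i/2$. The kernel $G$ is a sum of $2J-1$ kernels, each with rank and norm at most one. Hence $\sum_i\sigma_i\le2J-1$ and $E_*(m)\le J\lambda$.

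For functions of the form (10), direct calculation gives

$$\begin{aligned}\xi(j,s)&:=(B-Gg)(j,s)=D_j(h_{j+1}-h_j)\,1(\mathbf Z_j>s),\\ \eta(j,t)&:=(C-G^*f)(j,t)=(D_{j-1}q_{j-1}-D_jq_j)\,1(\mathbf W_j>t),\end{aligned} \tag{18}$$

and $\langle C,g\rangle=h_0$.

Suppose that $V$ is integrable and $E\{V1(\mathbf Z_j>s)\}=0$ for $\mu_j$-almost every $s$. By right-continuity this holds for every threshold. The sets $\{z>s\}$ include the whole cube, are closed under intersection and generate the Borel sets. Therefore $E(V\mid\mathbf Z_j)=0$. The same argument applies to $\mathbf W_j$. For regular functions, then, (8) is equivalent to $Fg=b$, and (9) is equivalent to $F^*f=c$.

Let $Fg=b$, so that $\langle c,g\rangle=\beta$. Then (15) and (16) give the bound $\|h\|\omega(\lambda)$.

If $Fg^0=0$, then $g+g^0$ also gives a regular solution of (8), and identification implies $\langle c,g^0\rangle=0$. Thus $c$ lies in $(\ker F)^\perp$, which is the closure of the range of $F^*$. It follows that $\omega(\lambda)\to0$. If $F^*f=c$, the definition of $\omega$ gives $\omega(\lambda)\le\|f\|/\lambda$. ∎

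### Proof of Result 5

Apply Lemma 2 to $(\hat F,\hat b,\hat c)$ with $\lambda=\sqrt n$. The operators $P$ and $\tilde P$ now refer to $\hat F$, and $g_\lambda=\hat g$. All limits of random quantities are in probability. Since $G$ and $C$ are bounded, $\|\hat F-F\|\to0$ and $\|\hat c-c\|\to0$.

Let $Fg=b$ and, in parts (b) and (c), let $F^*f=c$. The variables in (18) then have mean zero. Put

$$\xi_n=\sqrt nE_n(\xi)=\sqrt n(\hat b-\hat Fg),\qquad \eta_n=\sqrt nE_n(\eta)=\sqrt n(\hat c-\hat F^*f).$$

Then $E\|\xi_n\|^2\le v_h$ and $E\|\eta_n\|^2\le v_q$. By (15) and Jensen's inequality,

$$E_*\{\hat\beta-E_n(h_0)\}^2\le(\|g\|^2+\|\xi_n\|^2)\,\langle\hat c,P\hat c\rangle. \tag{19}$$

*Part (a).* The first factor in (19) is $O_p(1)$. By (16), the second is at most $\|c-F^*f^0\|^2+o_p(1)$ for each fixed $f^0$. Since $c$ is in the closure of the range of $F^*$, the second factor tends to zero. Also $E_n(h_0)\to\beta$.

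*Part (b).* By (16),

$$\langle\hat c,P\hat c\rangle\le(\|f\|^2+\|\eta_n\|^2)/n. \tag{20}$$

Substitute this in (19), take square roots, and take expectations using the Cauchy–Schwarz inequality. Adding $E|E_n(h_0)-\beta|\le\operatorname{sd}(h_0)/\sqrt n$ gives the claim.

*Part (c).* By (19) and (20), a single draw has conditional variance $O_p(1/n)$. Its conditional mean is $\langle\hat c,\hat g\rangle$. Since $R\to\infty$, we have $\hat\beta=\langle\hat c,\hat g\rangle+o_p(n^{-1/2})$.

Put $\mathcal H=(\ker F)^\perp$ and $\tilde{\mathcal H}=(\ker F^*)^\perp$. Take the solutions of smallest norm, so that $g\in\mathcal H$ and $f\in\tilde{\mathcal H}$.

*Step 1: an exact expansion.* Let $Q=\sqrt nP\hat F^*=\sqrt n\hat F^*\tilde P$. Then

$$\sqrt nQ\hat F=I-P,\qquad \sqrt n\hat FQ=I-\tilde P,\qquad P^2+QQ^*=P,\qquad \tilde P^2+Q^*Q=\tilde P. \tag{21}$$

In particular $P$, $\tilde P$ and $Q$ have norm at most one. Since $\hat g=\sqrt nQ\hat b$ and $\hat f=\sqrt nQ^*\hat c$,

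$$\hat g-g=-Pg+Q\xi_n,\qquad \hat f-f=-\tilde Pf+Q^*\eta_n. \tag{22}$$

By (18), $\varphi=\langle C,g\rangle-\beta+\langle f,\xi\rangle$, which has mean zero. Substitute (22) and $\sqrt n\hat c=\sqrt n\hat F^*f+\eta_n$ into $\sqrt n\langle\hat c,\hat g-g\rangle$. Using (21), we obtain

$$\sqrt n(\langle\hat c,\hat g\rangle-\beta)=\sqrt nE_n(\varphi)-\langle f,Q^*g\rangle-\langle\tilde Pf,\xi_n\rangle-\langle\eta_n,Pg\rangle+\langle\eta_n,Q\xi_n\rangle. \tag{23}$$

*Step 2: the first three remainders.* Fix $x\in\mathcal H$. By (21) and (16), for any fixed $f^0$,

$$\|Px\|^2+\|Q^*x\|^2=\langle x,Px\rangle\le\|x-\hat F^*f^0\|^2+\|f^0\|^2/n\longrightarrow\|x-F^*f^0\|^2.$$

The limit can be made arbitrarily small. The same argument applies to $\tilde{\mathcal H}$, so

$$Px\to0,\ \ Q^*x\to0\quad(x\in\mathcal H);\qquad \tilde Py\to0,\ \ Qy\to0\quad(y\in\tilde{\mathcal H}). \tag{24}$$

The first three remainders in (23) therefore tend to zero.

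*Step 3: a truncation argument.* Let $K_n$ be random linear maps with $\|K_n\|=O_p(1)$. Suppose that $K_nx\to0$ for each $x$ in a separable closed subspace. Let $V$ be a function of one subject's data that lies in this subspace almost surely, with $E\|V\|^2<\infty$. We claim that

$$E_n\|K_nV\|^2\to0,\qquad\text{and}\qquad K_n\{\sqrt nE_n(V)\}\to0\ \text{ if }E(V)=0. \tag{25}$$

To see this, let $\Pi_d$ project onto the first $d$ vectors of an orthonormal basis of the subspace. For fixed $d$ we have $\|K_n\Pi_d\|\to0$. The expectation of $E_n\|(I-\Pi_d)V\|^2$ is $E\|(I-\Pi_d)V\|^2$. When $E(V)=0$, so is the expectation of $\|(I-\Pi_d)\sqrt nE_n(V)\|^2$. This quantity does not depend on $n$ and tends to zero as $d\to\infty$, which proves (25). The maps $K_n$ may depend on the same sample.

*Step 4: the last remainder.* Suppose that the outcome bridge functions are unique. Let $V_j\in L^2(\nu)$ be the random vector

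$$V_j(l,t)=1(l=j)\,D_{j-1}\,1(\mathbf W_l>t).$$

If $g^0\in\ker F$ corresponds to functions $h_j^0$, uniqueness gives $\langle V_j,g^0\rangle=D_{j-1}h_j^0=0$ almost surely. Since $\ker F$ is separable, $V_j\in\mathcal H$ almost surely. By (18), $\eta$ is a linear combination of the $V_j$, so $\eta\in\mathcal H$ almost surely.

Now (24) and (25), with $K_n=Q^*$, give $Q^*\eta_n\to0$. This removes the last remainder in (23). By (22), it also gives $\|\hat f-f\|\to0$.

Next, $\|\hat g-g\|=O_p(1)$, and for $x\in\mathcal H$,

$$\langle\hat g-g,x\rangle=-\langle Pg,x\rangle+\langle\xi_n,Q^*x\rangle\to0.$$

Apply (25) with $K_n=\langle\hat g-g,\cdot\rangle$ and $V=V_j$. This gives $E_n\{D_{j-1}(\hat h_j-h_j)^2\}\to0$.

If instead the treatment bridge functions are unique, use the vectors $1(l=j)D_j1(\mathbf Z_l>s)$ in $L^2(\mu)$. They lie in $\tilde{\mathcal H}$ almost surely, and so does $\xi$. The same argument gives $Q\xi_n\to0$, which again removes the last remainder. It also gives $\|\hat g-g\|\to0$ and $E_n\{D_j(\hat q_j-q_j)^2\}\to0$.

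*Step 5: the variance.* By (10), the supremum norm of a regular function is at most the norm of its coefficient function. In both cases of Step 4, therefore, the $\hat h_j$ and $\hat q_j$ are uniformly $O_p(1)$. Also, $D_{j-1}(\hat h_j-h_j)$ and $D_j(\hat q_j-q_j)$ tend to zero in empirical mean square. Since $Y$ is bounded,

$$E_n\Big\{\hat h_0+\sum_jD_j\hat q_j(\hat h_{j+1}-\hat h_j)-\beta-\varphi\Big\}^2\to0.$$

The law of large numbers now gives $\hat\tau^2\to E(\varphi^2)$. ∎
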